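\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\begin{trivlist}
\item[\hskip\labelsep{\bfseries #1}]}{\hfill$\square$\end{trivlist}}
\newcommand{\E}{\mathbf E}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bn}{\mathbf n}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\Err}{\mathcal E}

\begin{document}
\title{The expansion for the critical temperature of the Kac spin glass in dimension six and above}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Ising spin glass without external field on a torus of side $L$ in dimension $d\geq6$. The couplings are Gaussian, with a smooth positive definite variance profile of range $W$, and $W\leq L\leq W^A$ for an arbitrary fixed $A$. We obtain the complete expansion of the critical inverse temperature $\beta_c$ in powers of $W^{-d}$, and prove mean field behaviour up to that point. With $N=L^d$ and $W\to\infty$, the second moment of the overlap function is asymptotic to $1/(N(\beta_c^2-\beta^2))$ for $1/2\leq\beta^2\leq\beta_c^2-N^{-1/3+\delta}$, and it equals $N^{-2/3+o(1)}$ at $\beta_c$. The proof combines the cavity method with an induction on scales.
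\end{abstract}

\section{Introduction}
\subsection{Kac model}

Our subject is the overlap function of a finite dimensional spin glass near its critical temperature. Fix integers $d\geq6$ and $A\geq1$, and a smooth, compactly supported function $\psi\geq0$ on $\mathbb R^d$ with $\int\psi=1$ and Fourier transform $\hat\psi\geq0$. For integers $W\leq L\leq W^A$, put
\[
\T=(\Z/L\Z)^d,\qquad N=L^d,\qquad \eps=W^{-d},\qquad P(x)=\frac{\psi(x/W)}{\sum_{z\in\Z^d}\psi(z/W)} .
\]
A kernel such as $P$ acts by convolution. We write $P(x,y)=\sum_{z\in L\Z^d}P(x-y+z)$ for its matrix on $\T$, and $\hat P(p)=\sum_xe^{ip\cdot x}P(x)$ for $p\in[-\pi,\pi]^d$.

Given $\beta>0$, let $t=\beta^2$ and $S=tP$. A configuration $\sigma\in\{-1,1\}^\T$ has probability proportional to $e^{H(\sigma)}$, where
\[
H(\sigma)=\sum_{\{x,y\}:\,x\neq y}J_{xy}\sigma_x\sigma_y
\]
and the $J_{xy}$ are independent centered Gaussian variables of variance $S(x,y)$. We denote by $\langle\cdot\rangle$ the average over independent configurations $\sigma^1,\sigma^2,\ldots$, called replicas, and we set $\nu=\E\langle\cdot\rangle$. The overlap function and the spin glass susceptibility are
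\[
R_{1,2}=\frac1N\sum_{x\in\T}\sigma^1_x\sigma^2_x,\qquad
\chi(p)=\sum_{x\in\T}e^{ip\cdot x}\,\E\langle\sigma_0\sigma_x\rangle^2,\quad p\in\tfrac{2\pi}L\Z^d .
\]
In particular, $\chi(0)=N\nu(R_{1,2}^2)$.

\subsection{Previous Results}

The choice $P(x,y)=1/N$ gives the Sherrington--Kirkpatrick (SK) model. The first two terms below are due to Talagrand and to Bardina, M\'arquez-Carreras, Rovira and Tindel \cite{BMRT}. Bezerra \cite{Be} treated all orders.

\begin{theorem}\label{T:SK}
In the SK model with fixed $\beta<1$, $\nu(R_{1,2}^2)$ has an asymptotic expansion to all orders in $1/N$, which begins with
\[
\frac1{N(1-\beta^2)}-\frac{\beta^2(1+\beta^2)}{N^2(1-\beta^2)^4}.
\]
\end{theorem}

These two terms become comparable when $1-\beta^2$ is of order $N^{-1/3}$, which is the critical window \cite[Section 11.7]{Ta}. Du and Huang \cite{DH1,DH2} proved that $N^{2/3}\nu(R_{1,2}^2)$ has a positive limit at $\beta=1$.

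In finite dimension, Harris, Lubensky and Chen \cite{HLC} predicted mean field critical exponents above dimension six. The critical temperature itself should be displaced from its mean field value by a series of corrections; see \cite{FS} for the nearest neighbour model. Rigorous work has dealt with sufficiently high temperature \cite{FZ,Ha}, with the leading order as the range tends to infinity \cite{GT,FT}, and recently with the limit $d\to\infty$ \cite{EA1,EA2}. Transitions for power law interactions are established in \cite{LR1,LR2}. To our knowledge, none of these results reaches a displaced critical point or gives its exponents. The methods that do so for ferromagnets and percolation, such as \cite{DMPS}, rely on correlation inequalities.

Our aim is to locate the critical point of the Kac model to within its critical window, and to find the behaviour of the overlap there. The displacement is of order $W^{-d}$, whereas the window can be an arbitrarily high power of $W^{-d}$. A complete expansion is therefore needed even to find the leading term of $\nu(R_{1,2}^2)$. The regime $L\leq W^A$ is the one studied for random band matrices in \cite{YYY}.

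\subsection{Cavity Method}

We apply the cavity method to three systems at once. Let $0=\lambda_0\leq\lambda_1\leq\lambda_2\leq1$ be functions on $\T$. Let $h_0=0$, and let $h_1(x)$ and $h_2(x)-h_1(x)$, $x\in\T$, be independent centered Gaussian variables of variances $\lambda_1(x)$ and $\lambda_2(x)-\lambda_1(x)$. For $i=0,1,2$, put
\[
H_i(\sigma)=H(\sigma)+\sum_x\big(h_i(x)\sigma_x-\tfrac12\lambda_i(x)\big),\qquad Z_i=e^{f_i}=\sum_\sigma e^{H_i(\sigma)} .
\]
A replica has \emph{species} $i$ if it is drawn from the Gibbs measure $\langle\cdot\rangle_i$ of $H_i$. For distinct replicas $a,b$ of species $i,j$, set $\tau^{ab}_x=\sigma^a_x\sigma^b_x$ and $\Lambda^{ab}=\lambda_{\min(i,j)}$. The formula $\E^*=\E[(Z_2/Z_0)\langle\cdot\rangle]$ defines a probability, under which the joint law of the replicas of species $i$ depends only on $\lambda_i$.

For an even integer $q\geq2$, introduce the weight
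\[
\Omega=e^{f_2-f_0}\,\theta(f_2-f_1),\qquad \theta(v)=\big(\log(1+e^{v/2q})\big)^q .
\]
The function $\theta$ is increasing, convex and log-concave. It satisfies $\theta'\leq\theta/2$ and $|\theta^{(j)}|\leq C_j\theta$. With $\partial_i=\partial/\partial f_i$, it follows that
\begin{equation}\label{E:signs}
\partial_0\Omega\leq0,\qquad\partial_1\Omega\leq0,\qquad\partial_2\Omega\leq\tfrac32\Omega,\qquad(\partial_0+\partial_1+\partial_2)\Omega=0 .
\end{equation}

For $\bn=(n_0,n_1,n_2)$, let $I_\bn$ consist of $n_i$ replicas of each species $i$, and let $n=n_0+n_1+n_2$. A \emph{replica expression} $F$ is a polynomial in the spins, and in the fields $\varphi$ defined below, in which finitely many replica indices are fixed and the others are summed over $I_\bn$. Its coefficients may depend on the species of the indices and on which indices coincide. By exchangeability, $\langle F\rangle$ is a polynomial $\pi_F(\bn)$ for large $\bn$. We define
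\[
\omega(F)=\E\big[\pi_F(\partial_0,\partial_1,\partial_2)\,\Omega\big].
\]
If $F$ has no summed index, this is $\E[\Omega\langle F\rangle]$. By \eqref{E:signs}, $\omega$ vanishes on multiples of $n$, so we discard them throughout. When $\lambda_2=0$, the functional $\omega/\omega(1)$ extends $\nu$, and we denote it by $\nu$ as well.

\begin{proposition}\label{P:diff}
If the variances $S$ and $\lambda_i$ depend smoothly on a parameter $u$, and $F$ does not, then
\[
\frac{d}{du}\omega(F)=\omega\Big(F\sum_{a<b}\Big[\sum_{\{x,y\}}\dot S(x,y)\tau^{ab}_x\tau^{ab}_y+\sum_x\dot\Lambda^{ab}(x)\tau^{ab}_x\Big]\Big).
\]
\end{proposition}

\subsection{Some notations}

Given a mass $m\in[0,2/3]$ and a scale $r\geq0$, write
\[
\Delta=1-(1-m)P,\qquad K_r=Se^{-r\Delta},\qquad Q^{ab}_r=K_r\tau^{ab},\qquad\rho=\rho_r=1+r .
\]
Thus $Q_r^{ab}(x)$ is a local overlap, averaged over a distance $W\sqrt\rho$ around $x$. Since $\hat P\geq0$, the matrices $K_r$ are positive semidefinite.

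To each pair $a<b$ attach an independent centered Gaussian field $\xi^{ab}$ of covariance $S$, and an independent Brownian motion $B^{ab}$ in $\mathbb R^\T$. Their average is included in $\langle\cdot\rangle$. Define $\varphi_r^{ab}=\varphi_r^{ba}$, with $\varphi_r^{aa}=0$, by
\[
\varphi_0=S\tau+\Lambda+\xi,\qquad d\varphi_r=(\Lambda-\Delta\varphi_r)\,dr+K_r^{1/2}dB_r .
\]
Solving this linear equation gives
\begin{equation}\label{E:phi}
\varphi_r=Q_r+\Lambda_r+\xi_r,\qquad0\leq\Lambda_r\leq\rho\|\lambda_2\|_\infty,\qquad\operatorname{Var}\xi_r(x)\leq\rho\max_{y,z}K_r(y,z),
\end{equation}
where $\Lambda_r$ is deterministic and $\xi_r$ is centered Gaussian, with covariance $K_{2r}+\int_0^rK_{2r-s}\,ds$. The gradient $\nabla$ and the dot product run over all indices $\gamma=(x,ab)$ with $a<b$ in $I_\bn$. Kernels act on the site $x$ only.

For a symmetric array $\phi$ with zero diagonal, let
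\[
U(\phi)=\log\operatorname{Av}\exp\sum_{a<b}\phi^{ab}\epsilon_a\epsilon_b,
\]
the average being over independent uniform signs $\epsilon_a$. Let $U_k$ be its Taylor term of degree $k$, and $U^{\leq k}=U_2+\dots+U_k$. Then $U_2=\frac12\sum_{a<b}(\phi^{ab})^2$ and $\partial U_3/\partial\phi^{ab}=\sum_{c\neq a,b}\phi^{ac}\phi^{cb}$.

We fix $\kappa\in(0,1]$ and put $\eta=W^{-\kappa/6}$. Constants may depend on $d,A,\psi,\kappa$ and $q$, and $W$ is always large. We write $a\lesssim b$ for $a\leq Cb\log^C(2W\rho)$. A quantity is \emph{negligible} if it is $\mathrm O(W^{-B})$ for every $B$.

We write $X\prec\zeta$ if $(\E^*|X|^j)^{1/j}\leq C_{j,\delta}W^\delta\zeta$ for all $j\geq1$ and $\delta>0$, uniformly in the sites and the other parameters. Since $N\leq W^{Ad}$, this relation is preserved by a maximum over sites. For a replica expression, it refers to each summand of the sums over replica indices.

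Finally, let $t_c=\beta_c^2$ be as in Theorem~\ref{T:main}. We call $t\geq1/2$, $m$ and $\rho_*=1+r_*\geq1$ \emph{admissible} if
\begin{equation}\label{E:adm}
m\rho_*\leq\log^2W,\qquad g:=\eps+\frac{\rho_*^3}N+\rho_*\,|t-(1-m)t_c|\leq3W^{-\kappa}.
\end{equation}
In that case $t\leq1+\eta^2$ and $g\leq\eta^5$.

\subsection{Contributions}

The central estimate bounds the local overlaps at all scales.

\begin{lemma}\label{L:main}
For admissible parameters, $\lambda_2=0$ and $0\leq r\leq r_*$, we have $Q^{12}_r(x)\prec\eta/\rho$.
\end{lemma}

It leads to our main result.

\begin{theorem}\label{T:main}
Let $d\geq6$ and $\psi$ be as in Section 1.1. There are real numbers $a_1,a_2,\ldots$, depending only on $\psi$, with
\[
a_1=\int_{\mathbb R^d}\frac{\hat\psi(p)\,(1+\hat\psi(p))}{(1-\hat\psi(p))^2}\,\frac{dp}{(2\pi)^d}>0,
\]
and with the following property. Fix an integer $A\geq1$ and $\kappa\in(0,1]$, and put
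\[
\beta_c^2=1+\sum_{j=1}^{A}a_jW^{-dj}.
\]
Then, for all large $W$ and all $W\leq L\leq W^A$:
\begin{itemize}
\item[(a)] If $1/2\leq\beta^2\leq\beta_c^2-W^\kappa N^{-1/3}$ and $\hat P(p)\geq1/2$, then
\[
\chi(p)=\frac1{\beta_c^2-\beta^2\hat P(p)}\left[1+\mathrm O\left(\Big(\frac1{W^d}+\frac1{N(\beta_c^2-\beta^2)^3}\Big)\log^CW\right)\right].
\]
In particular, $\nu(R_{1,2}^2)=(1+o(1))/(N(\beta_c^2-\beta^2))$.
\item[(b)] If $\beta^2\geq1/2$, then for every $j\geq1$,
\[
\nu(|R_{1,2}|^j)^{1/j}\leq C_jW^\kappa\big(N^{-1/3}+|\beta^2-\beta_c^2|\big).
\]
\item[(c)] If $|\beta^2-\beta_c^2|\leq N^{-1/3}$, then $W^{-\kappa}N^{-2/3}\leq\nu(R_{1,2}^2)\leq W^\kappa N^{-2/3}$.
\end{itemize}
\end{theorem}

Part (a) is the Ornstein--Zernike form with the mean field exponents: the susceptibility grows like $(\beta_c-\beta)^{-1}$, and the correlation length like $W(\beta_c-\beta)^{-1/2}$. It determines $\beta_c^2$ up to $W^\kappa N^{-1/3}$. As $A$ is arbitrary, it determines every coefficient $a_j$. In the integrand of $a_1$ one recognizes the second coefficient of Theorem~\ref{T:SK}, with $\hat\psi(p)$ in the place of $\beta^2$. We do not treat the limit $L\to\infty$ at fixed $W$, and beyond the critical window we prove only the upper bound (b).

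Several tools are borrowed. The passage between scales uses Polchinski's equation \cite{Po}, in a probabilistic form close to \cite{BBD}. The measure $\E^*$ is that of stochastic localization \cite{El}. The sign of the cubic term in the cavity equation is used for the SK model in \cite[Section 11.7]{Ta}, and log-concavity of inverse powers of a partition function appears in \cite{DH1}. The weight $\Omega$ is chosen so that this sign stays favourable while $\Omega$ detects high moments of the overlap.

Section 2 proves Proposition~\ref{P:diff} and a criterion for moment bounds. Section 3 handles the smallest scale, and Section 4 constructs the coefficients $a_j$. Sections 5 and 6 contain the proofs of Lemma~\ref{L:main} and Theorem~\ref{T:main}.

\section{A Result of Differentiation}

\begin{proof}[The proof of Proposition~\ref{P:diff}]
For a smooth function $\Phi$ of the energies $H_i(\sigma)$, Gaussian differentiation gives $\frac d{du}\E\Phi=\E\mathcal L\Phi$, with a second order operator $\mathcal L$. For any smooth function $\Omega$ of $(f_0,f_1,f_2)$, we have $\mathcal L(\pi_F(\partial)\Omega)=\pi'(\partial)\Omega$, where the random polynomial $\pi'$ does not depend on $\Omega$.

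To identify $\pi'$, take $\Omega=Z_0^{n_0}Z_1^{n_1}Z_2^{n_2}$ with large integers $n_i$. Then $\pi_F(\partial)\Omega$ is the sum of $F\exp\sum_aH_{i(a)}(\sigma^a)$ over the replicas in $I_\bn$, where $i(a)$ is the species of $a$. The operator $\mathcal L$ multiplies each term by the double sum in the statement, plus $\frac n2\sum_{\{x,y\}}\dot S(x,y)$. The diagonal terms of the fields cancel against the constants $-\lambda_i/2$. This identifies $\pi'(\bn)$ for all large $\bn$, hence as a polynomial. The multiple of $n$ does not contribute to $\omega$.
\end{proof}

Put $Y=Z_2/Z_1$. It has mean one given the couplings and $h_1$. Since $y\,\theta(\log y)$ is convex, $\omega(1)\geq\theta(0)$. Under $\E^*$, the field $h_2-h_1$ is a mixture of Gaussian fields with means and variances at most one. Hence $\E^*\theta(\log Y)^2\leq CN^{2q}$. All derivatives of $\Omega$ are $\mathrm O(\Omega)$. Splitting each summand of $F$ according to whether it exceeds $W^\delta\zeta$, we obtain
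\begin{equation}\label{E:dom}
F\prec\zeta\quad\Longrightarrow\quad|\omega(F)|\leq C_\delta W^\delta\zeta\,\omega(1)\quad\text{for every }\delta>0 .
\end{equation}

From now on, the replicas $1$ and $2$ have species $2$. The next result turns a bound on the first moment under $\omega$ into a bound on the moment of order $q$.

\begin{proposition}\label{P:crit}
Let $K\geq0$ be a function on $\T$ and $Q^{ab}=\sum_yK(y)\tau^{ab}_y$. Fix $\lambda_1$, and let $\omega_u$ correspond to $\lambda_2=\lambda_1+uK$. Suppose that $\omega_u(Q^{12})\leq\omega_u(1)/u_0$ for all $u\in[0,u_0]$. Then $\E^*(Q^{ab})^q\leq C_qu_0^{-q}$ for distinct replicas $a,b$ of species $1$.
\end{proposition}

\begin{proof}
We have $\langle Q^{12}\rangle=\sum_yK(y)\langle\sigma_y\rangle_2^2\geq0$. By Proposition~\ref{P:diff},
\[
\frac d{du}\omega_u(1)=\E\big[\langle Q^{12}\rangle\,\tfrac12\partial_2(\partial_2-1)\Omega\big]\leq C\omega_u(Q^{12}),
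\]
so $\omega_{u_0}(1)\leq C$.

Take $u=u_0$, and let $\E'$ be the expectation in $h_2-h_1$. The projection $Y_q$ of $Y$ on the Wiener chaos of order $q$ satisfies $\E'Y_q^2=\langle(u_0Q^{ab})^q\rangle/q!$. If $Y_q\neq0$, let $X=Y_q/\|Y_q\|_2$. Hypercontractivity \cite[Chapter 6]{Ja} gives $\E'\exp(c|X|^{2/q})\leq C$. Distinguishing whether $Y$ exceeds $\exp(\frac c2|X|^{2/q})$, we get
\[
\|Y_q\|_2=\E'[YX]\leq C+C\,\E'\big[Y(\log_+Y)^{q/2}\big].
\]
Since $\E'Y=1$, Jensen's inequality yields $\langle(u_0Q^{ab})^q\rangle\leq C+C\,\E'[Y\theta(\log Y)]$. Multiply by $Z_1/Z_0$ and take expectations. The right side becomes $C+C\omega_{u_0}(1)$.
\end{proof}

The kernel $(Q^{ab})^q$ is positive semidefinite in $(\sigma^a,\sigma^b)$. By the Cauchy--Schwarz inequality, bounds within each species imply the same bound for pairs of different species. Also, the law of species $i$ depends only on $\lambda_i$. Thus, to prove $Q^{ab}\prec\zeta$ for all species whenever $\|\lambda_2\|_\infty\leq\bar\lambda$, it is enough to treat species $1$ whenever $\|\lambda_1\|_\infty\leq\bar\lambda$.

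\section{The case $r=0$}

We use the Brascamp--Lieb inequality \cite[Theorem 4.1]{BL}. If a probability has density $e^{-\Phi}$ with $\nabla^2\Phi$ positive definite, then the variance of a smooth function $F$ is at most the mean of $\nabla F\cdot(\nabla^2\Phi)^{-1}\nabla F$.

\begin{proposition}\label{P:base}
If $t\leq1+\eta^2$ and $\|\lambda_2\|_\infty\leq\eta^2$, then $Q_0^{ab}(x)\prec\eta$. This remains true, with the same $Q_0=S\tau$, if the variances of the couplings are decreased.
\end{proposition}

\begin{proof}
Let $\alpha(x)=\omega(\tau^{12}_x)/\omega(1)$ and $\bar\alpha=\max\alpha$. We show that $\bar\alpha\leq C\eta$ whenever $\|\lambda_2\|_\infty\leq2\eta^2$. Proposition~\ref{P:crit}, with $K=S(x,\cdot)$ and $u_0=c/\eta$, then gives the result.

Fix $x$. Collect the couplings and the two field increments at $x$, normalized, in a standard Gaussian vector $z$, and condition on the remaining disorder. Then $H_i$ is the sum of $\sigma_x\,z\cdot v_i(\sigma)$ and of terms independent of $z$ and $\sigma_x$. Here $v_i$ does not involve $\sigma_x$, and $|v_i|^2\leq3$. With $v=v_2$ and $\bar v=\langle v\rangle_2$,
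\[
|\bar v|^2\leq\sum_yS(x,y)\langle\sigma_y\rangle_2^2+\lambda_2(x).
\]

Each $f_i$ is even and convex in $z$. Write $\Omega Z_2^{-2}=e^{-\Psi}$, so that $\Psi=f_2+f_0-\log\theta(f_2-f_1)$ is even. Since $\log\theta$ is concave, with slope in $[0,1/2]$,
\[
\nabla^2\Psi\succeq\tfrac12\nabla^2f_2=\tfrac12\operatorname{Cov}_2(\sigma_xv).
\]
This covariance matrix lies between $0$ and $3I$. Therefore $(I+\nabla^2\Psi)^{-1}\preceq I-\frac15\operatorname{Cov}_2(\sigma_xv)$. The function $Z_2\langle\sigma_x\rangle_2$ is odd in $z$, and its gradient is $Z_2\bar v$. The Brascamp--Lieb inequality for the density proportional to $e^{-\Psi-|z|^2/2}$ gives
\begin{equation}\label{E:BL}
\E\big[\Omega\langle\sigma_x\rangle_2^2\big]\leq\E\big[\Omega|\bar v|^2\big]-\tfrac15\E\big[\Omega\operatorname{Var}_2(\sigma_x\,\bar v\cdot v)\big].
\end{equation}

By conditioning on the other spins, the last variance is at least $\langle(\bar v\cdot v)^2\cosh^{-2}(z\cdot v)\rangle_2$. Next, let $D_i=Z_i(z)/Z_i(0)\geq1$, which is the average of $\cosh(z\cdot v_i)$ under the Gibbs measure at $z=0$. We have
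\[
D_0^{-1}D_1^{-1/2}\leq\Omega(z)/\Omega(0)\leq D_2^{3/2}.
\]
Since $|v_i|^2\leq3$, all moments in $z$ of $D_i$ and of $\cosh(z\cdot v_i)$ are bounded. It follows that $\E[\Omega\langle\cosh^2(z\cdot v)\rangle_2]\leq C\,\E\Omega$. Put $b(x)=\E[\Omega|\bar v|^2]/\E\Omega$. As $|\bar v|^2=\langle\bar v\cdot v\rangle_2$, the Cauchy--Schwarz inequality turns \eqref{E:BL} into
\[
\alpha(x)\leq b(x)-c\,b(x)^2,\qquad\text{while}\qquad b(x)\leq t\bar\alpha+2\eta^2 .
\]
At a maximum point of $\alpha$, we find $c\bar\alpha^2\leq c\,b^2\leq b-\bar\alpha\leq3\eta^2$.
\end{proof}

We can now expand the cavity equation to any order.

\begin{proposition}\label{P:cavity}
Assume that $t\leq1+\eta^2$ and $\|\lambda_2\|_\infty\leq\eta^2$. Let $G^{ab}$ be a replica expression in $\varphi$, of bounded degree and with coefficients bounded by a power of $N$. For every $B$, if $k$ is large enough, then
\[
\Big|\omega\Big(\sum_{a<b}\Big[\tau_x^{ab}-\frac{\partial U^{\leq k}}{\partial\phi^{ab}}(\varphi_0(x))\Big]G^{ab}(\varphi_0)\Big)\Big|\leq N^{-B}.
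\]
\end{proposition}

\begin{proof}
For $u\in[0,1]$, multiply the variances of the couplings and fields at $x$ by $u$, and call the resulting functional $\omega_u$. Put $\varphi^{(u)}=\varphi_0-(1-u)S(\cdot,x)\tau_x$, where $\varphi_0$ is defined with the original $S$ and $\Lambda$. For any expression $F(\tau_x,\varphi^{(u)})$, we claim that
\[
\frac d{du}\omega_u(F)=\omega_u\Big(F\sum_{a<b}\tau_x^{ab}\,\varphi^{(u),ab}(x)\Big).
\]
Indeed, Proposition~\ref{P:diff} produces the part $\sum_{y\neq x}S(x,y)\tau_y+\Lambda(x)$ of $\varphi^{(u)}(x)$. The dependence of $\varphi^{(u)}$ on $u$ produces the part $\xi(x)$, by Gaussian integration by parts. The remaining part, $uS(x,x)\tau_x$, contributes a multiple of $\binom n2$, hence nothing.

Apply Taylor's formula at $u=0$, up to order $k$. There the spins at $x$ are independent uniform signs, independent of $\varphi^{(0)}$. The definition of $U$ gives
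\[
\operatorname{Av}\Big[\Big(\epsilon_a\epsilon_b-\frac{\partial U}{\partial\phi^{ab}}\Big)\exp\sum_{c<e}\phi^{ce}\epsilon_c\epsilon_e\Big]=0 .
\]
Consequently every surviving term, including the remainder, has at least $k$ factors $\varphi^{(u)}(x)$. By Proposition~\ref{P:base}, $\varphi^{(u)}\prec\eta$ in the interpolated system. Hence \eqref{E:dom} bounds these terms by $N^C\eta^k$, where the exponent $C$ does not depend on $k$.
\end{proof}

\section{The coefficients of the expansion}

This section is deterministic, and $t\in[1/2,2]$ throughout.

\subsection{Kernel estimates}

Fourier inversion and integration by parts give the usual local limit bounds. For $l\geq1$, $j\in\{0,2\}$ and every $B$, the differences of order $j$ of $P^{*l}$ at $x$ are at most
\[
C_B(W\sqrt l)^{-d-j}\big(1+|x|/(W\sqrt l)\big)^{-B}.
\]
Also $1-\hat P(p)\geq c\min(W^2|p|^2,1)$. The kernel $e^{-r\Delta}$ is a combination of the $P^{*l}$ with weights at most $e^{-r}r^l/l!$. Hence, uniformly in $m$,
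\begin{equation}\label{E:K}
K_r(x)\leq C_B\,\eps\rho^{-d/2}\Big(1+\frac{|x|}{W\sqrt\rho}\Big)^{-B},\qquad K_r(x,y)\leq C\Big(\eps\rho^{-d/2}+\frac1N\Big).
\end{equation}
As $d\geq6$, admissible parameters satisfy $K_r(x,y)\leq Cg\rho^{-3}$ for $r\leq r_*$.

Let $D\geq2$ be an exponent. For a translation invariant kernel $v$ on $(\Z^d)^k$, put
\[
\|v\|_r=\sum_{x_2,\ldots,x_k}|v(0,x_2,\ldots,x_k)|\Big(1+\frac{\operatorname{diam}\{0,x_2,\ldots,x_k\}}{W\sqrt\rho}\Big)^D .
\]
This norm decreases with $r$ and is submultiplicative under convolution. With $T_r=e^{-r\Delta/2}$, we have $\|S\|_r+\|T_r\|_r\leq C$. For $s\leq r$, we also have
\[
\|T_r(\cdot+y)+T_r(\cdot-y)-2T_r\|_r\leq C\,\frac{\rho_s}\rho\Big(1+\frac{|y|}{W\sqrt{\rho_s}}\Big)^D .
\]
For $|y|\geq W\sqrt\rho$, this is the triangle inequality. For smaller $y$, it follows from the bound on second differences, since the term $l=0$ has mass $e^{-r/2}\leq C/\rho$. Thus every even kernel $u$ on $\Z^d$ satisfies
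\begin{equation}\label{E:smooth}
\|T_r*u-\hat u(0)T_r\|_r\leq C\,\frac{\rho_s}\rho\,\|u\|_s .
\end{equation}
The left side vanishes if $u$ is a multiple of $\delta_0$.

\subsection{The effective potential}

A \emph{potential of degree $k$} is a finite sum of expressions
\[
\sum_{x_1,\ldots,x_k}v_\Gamma(x_1,\ldots,x_k)\sum_{\mathbf a}\prod_{i=1}^k\varphi^{\mathbf a(e_i)}(x_i).
\]
Here $\Gamma$ is a multigraph with edges $e_1,\ldots,e_k$ and even degrees, $\mathbf a$ runs over all maps from its vertices to $I_\bn$, and $v_\Gamma$ is translation invariant. Its norm is $\sum_\Gamma\|v_\Gamma\|_r$. The function $U$ is symmetric in the replicas, invariant under $\phi^{ab}\mapsto\epsilon_a\epsilon_b\phi^{ab}$, and unchanged when a replica with zero entries is added. Therefore $\sum_xU_k(\varphi(x))$ is a potential, with coefficients independent of $\bn$. The identity
\[
\sum_{a<b}\frac{\partial\phi^{ce}}{\partial\phi^{ab}}\frac{\partial\phi^{c'e'}}{\partial\phi^{ab}}=\delta_{cc'}\delta_{ee'}+\delta_{ce'}\delta_{ec'}-2\delta_{ce}\delta_{cc'}\delta_{ce'}
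\]
shows that contracting two derivatives of potentials gives a potential. Graphs with an edge from a vertex to itself vanish. Graphs with an isolated vertex give multiples of $n$ and are discarded. So there is no potential of degree one, and a potential of degree two has the form $\frac12\varphi\cdot(v*\varphi)$ with $v$ even.

Define potentials $V^{k,\ell}_r$, for $k\geq2$ and $\ell\geq0$, by $V^{2,0}=0$ and
\begin{equation}\label{E:flow}
\partial_rV^{k,\ell}=\frac12\nabla\cdot K_r\nabla V^{k+2,\ell-1}+\frac12\sum_{\substack{k_1+k_2=k+2\\ \ell_1+\ell_2=\ell}}\nabla V^{k_1,\ell_1}\cdot K_r\nabla V^{k_2,\ell_2}.
\end{equation}
The first term is absent when $\ell=0$. The nonzero initial values are
\[
V_0^{k,0}=\sum_xU_k(\varphi(x))\quad(k\geq3),\qquad V_0^{2,\ell}=\tfrac12\mu_\ell\,\varphi\cdot\varphi\quad(\ell\geq1),
\]
with constants $\mu_\ell$ to be chosen. Order the pairs by $\ell$ and then by $k$. The right side of \eqref{E:flow} involves only earlier pairs, so the definition is a recursion. Let $v^\ell_r$ be the kernel of $V^{2,\ell}_r$.

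Put $|V|_r=\|V\|_r$ in degree $k\geq3$, and $|V|_r=\sup_m\|T_r*v\|_r$ in degree two. Writing $K_r=T_r*S*T_r$, we get
\begin{equation}\label{E:rec}
\|\partial_rV^{k,\ell}\|_r\leq C\|K_r\|_\infty|V^{k+2,\ell-1}|_r+C\sum|V^{k_1,\ell_1}|_r\,|V^{k_2,\ell_2}|_r .
\end{equation}
Applying \eqref{E:smooth} to $v^\ell_r=\mu_\ell\delta_0+\int_0^r\partial_sv_s^\ell\,ds$, we get
\begin{equation}\label{E:two}
|V_r^{2,\ell}|_r\leq C|\hat v_r^\ell(0)|+\frac C\rho\int_0^r\rho_s\|\partial_sV_s^{2,\ell}\|_s\,ds .
\end{equation}

We first solve \eqref{E:flow} on $\Z^d$ with $m=0$. We mark this solution, and its kernel $K_r$, with a circle.

\begin{proposition}\label{P:ref}
There are unique constants $\mu^\circ_\ell$ for which $\hat v^{\circ\ell}_r(0)\to0$ as $r\to\infty$. For this choice, and any $D\geq2$,
\[
|V_r^{\circ k,\ell}|_r\lesssim\eps^\ell\rho^{k-3},\qquad\|\partial_rV_r^{\circ k,\ell}\|_r\lesssim\eps^\ell\rho^{k-4}.
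\]
Moreover, there are polynomials $c_\ell(t)$, depending only on $\psi$, such that $\mu_\ell^\circ-\eps^\ell c_\ell(t)$ is negligible. The value $c_1(1)$ is the integral in Theorem~\ref{T:main}.
\end{proposition}

\begin{proof}
Suppose that the bounds hold for the earlier pairs. Since $\|K^\circ_r\|_\infty\leq C\eps\rho^{-3}$, \eqref{E:rec} gives the second bound. For $k\geq3$, integration gives the first. For $k=2$, the derivative is integrable at infinity and does not involve $\mu^\circ_\ell$. This determines $\mu_\ell^\circ$ and gives $|\hat v_r^{\circ\ell}(0)|\lesssim\eps^\ell/\rho$. Then \eqref{E:two} gives the first bound.

The same construction applies on $\mathbb R^d$, with $\psi$ in the place of $P$, with $W=\eps=1$, and with measures as kernels. Call the resulting constants $c_\ell(t)$. By induction they are limits of polynomials in $t$ of bounded degree, hence polynomials.

We compare the two constructions by induction on $\ell$. Restricting the integral $\mu_\ell^\circ=-\int_0^\infty\partial_r\hat v_r^{\circ\ell}(0)\,dr$ to $r\leq W^B$ causes an error $\lesssim W^{-B}$, and likewise on $\mathbb R^d$. Unfolding \eqref{E:flow} writes the restricted integral as a finite sum. Each term is a product of earlier constants $\mu^\circ_{\ell_i}$ and of an integral, over scales $s\leq W^B$, of the amplitude of a connected graph with $\ell-\sum\ell_i$ independent cycles. The amplitude is the product of kernels $K^\circ_s$ on the edges, summed over the positions of all vertices but one.

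By Poisson summation, $K_s^\circ(x)$ differs negligibly from $\eps k_s(x/W)$, where $k_s$ is the kernel on $\mathbb R^d$. Each derivative of $k_s$ is bounded uniformly in $s$, and the tails beyond a fixed power of $W$ are negligible. A second use of Poisson summation replaces the sums over positions by integrals, with a negligible error and one factor $\eps$ for each cycle. As $B$ is arbitrary, the comparison follows.

Finally, $U_4$ is the sum over the four-cycles of replicas minus $\frac1{12}\sum_{a<b}(\phi^{ab})^4$. With $C_r=\int_0^rK^\circ_s\,ds$, equation \eqref{E:flow} gives
\[
v_r^{\circ1}(x)=\big(\mu^\circ_1-C_r(0)\big)\delta_0(x)+(n-2)\,C_r(x)^2,
\]
in which we set $n=0$. On $\mathbb R^d$ and at $t=1$, the Fourier transform of $C_\infty$ is $\hat\psi/(1-\hat\psi)$. Parseval's identity gives $c_1(1)$.
\end{proof}

\emph{The coefficients $a_j$ are defined by the formal solution $t=1+\sum_ja_j\eps^j$ of}
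\begin{equation}\label{E:tc}
1-\frac1t=\sum_{\ell\geq1}\eps^\ell c_\ell(t).
\end{equation}
In particular, $a_1=c_1(1)$.

Now take admissible parameters and an integer $M\geq2A$, to be fixed in Section 5. We solve \eqref{E:flow} on $\T$, with mass $m$, for the pairs with $k-2+2\ell\leq M$. We keep the kernels on $\Z^d$ and evaluate them on periodic fields. This amounts to replacing $K_r$ by its periodization in the first term of \eqref{E:flow}. We take $\mu_\ell=\mu_\ell^\circ$ for $\ell\geq2$, and choose $\mu_1$ so that
\begin{equation}\label{E:mu}
\sum_{2\ell\leq M}\mu_\ell=\frac{t-1+m}t .
\end{equation}
By \eqref{E:tc} and $\eps^A\leq1/N$,
\[
\mu_1-\mu_1^\circ=\frac{t-(1-m)t_c}{t\,t_c}+\mathrm O\Big(\eps|t-t_c|+\frac\eps N\Big),
\]
so $|\mu_1-\mu_1^\circ|\lesssim g/\rho_*$ by \eqref{E:adm}. Let $V_r$ and $v_r$ be the sums of the retained $V_r^{k,\ell}$ and $v_r^\ell$.

\begin{proposition}\label{P:torus}
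For $r\leq r_*$ and $D=2$, we have
\[
|V_r^{k,\ell}|_r\lesssim g^\ell\rho^{k-3},\qquad|\hat v_r(p)|\lesssim g\,(\rho^{-1}+W^2|p|^2).
\]
\end{proposition}

\begin{proof}
We prove by induction that $X^{k,\ell}=V^{k,\ell}-V^{\circ k,\ell}$ satisfies
\begin{equation}\label{E:X}
\|\partial_rX^{k,\ell}\|_r\lesssim g^\ell\rho^{k-3}/\rho_*,\qquad|X^{k,\ell}|_r\lesssim g^\ell\rho^{k-2}/\rho_* .
\end{equation}
The second bound and Proposition~\ref{P:ref} imply the required bound on $V^{k,\ell}$.

Subtract the two versions of \eqref{E:flow}. The terms containing an earlier $X$ obey the first bound in \eqref{E:X}, by \eqref{E:rec} and the estimate $K_r(x,y)\leq Cg\rho^{-3}$. The other terms contain only circled potentials and a difference of kernels. There are two such differences.

The first is due to the mass. It equals $-r\int_0^mP*K_r^{(m')}dm'$, where $K_r^{(m')}$ has mass $m'$. It obeys the estimates used for $K_r$, with an extra factor $mr\lesssim\rho/\rho_*$.

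The second is due to the periodization, and occurs only in the first term of \eqref{E:flow}. By \eqref{E:K}, considering separately $|x|\leq L/2$ and $|x|>L/2$,
\[
\sum_{z\in L\Z^d\setminus\{0\}}K_r(x+z)\leq\frac CN\Big(1+\frac{|x|}{W\sqrt\rho}\Big)^d .
\]
The weight is absorbed by using Proposition~\ref{P:ref} with $D=d+2$, and $1/N\leq g\rho^{-2}/\rho_*$.

This proves the first bound in \eqref{E:X}. The second follows by integration from $r=0$. For $k=2$ we also use \eqref{E:two} and $|\mu_1-\mu_1^\circ|\lesssim g/\rho_*$. The same integration gives $|\hat v_r(0)|\lesssim g/\rho$. Lastly, $v_r$ is even, and
\[
\sum_x|x|^2|v_r(x)|\leq W^2\int_0^r\rho_s\|\partial_sv_s\|_s\,ds\lesssim gW^2 .
\]
This gives the bound on $\hat v_r(p)$.
\end{proof}

Summing \eqref{E:flow}, we obtain, up to a term independent of $\varphi$,
\begin{equation}\label{E:Pol}
\partial_rV=\tfrac12\nabla\cdot K_r\nabla V+\tfrac12\nabla V\cdot K_r\nabla V-\Err_r .
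\end{equation}
Here $\Err_r$ is a finite sum of potentials with indices $k-2+2\ell>M$ and norms $\lesssim g^\ell\rho^{k-4}$.

\section{The proof of Lemma~\ref{L:main}}

Fix admissible parameters. We first transport the cavity equation to a scale $r\leq r_*$, under the hypothesis
\begin{equation}\label{E:hyp}
\|\lambda_2\|_\infty\leq\eta^2/\rho^2,\qquad Q_s^{ab}(x)\prec\eta/\rho_s\quad\text{for all }s\leq r\text{ and all species.}
\end{equation}
By \eqref{E:phi}, it implies $\varphi_s-Q_s\prec\eta^2/\rho_s$ and $\varphi_s\prec\eta/\rho_s$. For $k\geq3$, Proposition~\ref{P:torus} then gives, at $\varphi=\varphi_s$,
\[
\nabla^jV_s^{k,\ell}\prec g^\ell\eta^{k-j}\rho_s^{\,j-3},
\]
even after summing absolute values over all the sites but one. In degree two, it gives $\sum_x|K_s*v_s|(x)\lesssim g/\rho_s$. The potential $V^{3,0}$ does not depend on the scale. Consequently
\begin{gather}
(K_s\nabla V_s)^{ab}-K_s\sum_{c\neq a,b}Q_s^{ac}Q_s^{cb}\prec\eta^3/\rho_s^2,\label{E:cubic}\\
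\|\nabla^2V_s\,K_s\|_{\ell^1(\T)\to\ell^1(\T)}\prec\eta/\rho_s,\qquad\nabla\Err_s\prec\eta^M,\qquad\nabla^2\Err_s\prec\eta^M .\label{E:hess}
\end{gather}

For a vector $G=(G_\gamma)$ of replica expressions in $\varphi$, define
\[
\D_sG=(b-K_s\nabla V_s)\cdot G-\nabla\cdot K_sG,\qquad b=\Delta\varphi-\Lambda .
\]

\begin{proposition}\label{P:scale}
There is a choice of $M$, depending only on $d,A$ and $\kappa$, with the following property. Assume \eqref{E:hyp}. Let $G$ have bounded degree and coefficients bounded by a power of $N$, and suppose that the entries of $G(\varphi_r)$ and $\nabla G(\varphi_r)$ are $\prec N$. Then
\[
|\omega(\D_rG(\varphi_r))|\leq N^{-10}\omega(1).
\]
\end{proposition}

\begin{proof}
At scale zero, \eqref{E:mu} gives
\[
b-S\nabla V_0=\varphi-\Lambda-S\nabla U^{\leq M+2},
\]
where $U$ is summed over the sites. Integration by parts in $\xi$ then yields
\begin{equation}\label{E:zero}
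\omega(\D_0G)=\omega\big((\tau-\nabla U^{\leq M+2})\cdot SG\big).
\end{equation}
Proposition~\ref{P:cavity} makes the right side as small as we wish if $M+2$ is replaced by a large $k$. The difference $\nabla U^{\leq k}-\nabla U^{\leq M+2}$ is $\prec\eta^M$. So the statement holds at scale zero, with an error $N^C\eta^M\omega(1)$ and an absolute exponent $C$.

Let $\G=\partial_s-b\cdot\nabla+\frac12\nabla\cdot K_s\nabla$. By It\^o's formula, $\frac d{ds}\omega(F_s(\varphi_s))=\omega(\G F_s(\varphi_s))$. Let $G_s(\varphi)$ be $e^{-(r-s)\Delta}$ applied to the average of $G(\varphi_r)$ over the noise, given $\varphi_s=\varphi$. It is again a vector of replica expressions, and $\G G_s=\Delta G_s$.

Since $\partial_sK_s=-\Delta K_s$, the vector $X=K_sG_s$ satisfies $\G X=0$. We also have $\G b=-\Delta b$ and $\G\nabla=\nabla\G+\Delta\nabla$. Hence
\[
\G(b\cdot G_s)=\nabla\cdot\Delta X=\G(\nabla\cdot X).
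\]
By \eqref{E:Pol},
\[
\G\nabla V=(\nabla\cdot K_s\nabla)\nabla V+\nabla^2V\,(K_s\nabla V-b)-\nabla\Err .
\]
The product rule gives $\G(\nabla V\cdot X)=-\D_s(\nabla^2V\,X)-\nabla\Err\cdot X$. Combining these identities and integrating in $s$, we obtain
\begin{equation}\label{E:Duh}
\omega(\D_rG)=\omega(\D_0G_0)+\int_0^r\omega\big(\D_s(\nabla^2V_s\,K_sG_s)+\nabla\Err_s\cdot K_sG_s\big)\,ds .
\end{equation}

Apply \eqref{E:Duh} again to the term with $\D_s$, and repeat $j$ times in all. The resulting test vectors are conditional averages of products of $G(\varphi_r)$, of matrices $\nabla^2V_{s_i}(\varphi_{s_i})K_{s_i}$, and of contractions $e^{-s\Delta}$. By \eqref{E:hess}, each matrix contributes a factor $\prec\eta/\rho_{s_i}$ to the $\ell^1$ norm, and $\int_0^r\eta\,ds/\rho_s\lesssim\eta$.

By \eqref{E:zero}, \eqref{E:hess} and \eqref{E:dom}, the terms containing $\D_0$ or $\nabla\Err$ total at most $N^C\eta^M\omega(1)$. In the one remaining term, the derivative in $\D$ falls on $G$ or on one of the $j$ matrices, and $\nabla^3V\prec1$. That term is at most $N^C\eta^{j-1}\omega(1)$. In both bounds the exponent $C$ is absolute. Taking $j$ and $M$ large finishes the proof.
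\end{proof}

The next step shows that \eqref{E:hyp} improves itself.

\begin{proposition}\label{P:gain}
Assume \eqref{E:hyp} and $\|\lambda_2\|_\infty\leq2\eta^3/\rho^2$. Then, for every $\delta>0$,
\[
\alpha(x):=\frac{\omega(Q_r^{12}(x))}{\omega(1)}\leq C_\delta W^\delta\,\frac{\eta^{3/2}}\rho .
\]
\end{proposition}

\begin{proof}
Let $m_y=\langle\sigma_y\rangle_2$ and $\Theta_i(x)=\langle(\sum_yK_r(x,y)m_y\sigma_y)^2\rangle_i\geq0$. Counting the replicas $c\neq1,2$ of each species gives
\[
\omega\Big(\sum_{c\neq1,2}Q_r^{1c}Q_r^{c2}\Big)=\E\big[\Theta_0\,\partial_0\Omega+\Theta_1\,\partial_1\Omega+\Theta_2\,(\partial_2-2)\Omega\big].
\]
By \eqref{E:signs}, this is at most $-\frac12\E[\Omega\Theta_2]$. By Jensen's inequality, $\Theta_2\geq\langle Q_r^{12}\rangle^2$. Using Jensen's inequality once more, we bound the expression by $-\frac12\alpha^2\omega(1)$.

Put $w=\omega(\varphi_r^{12})/\omega(1)=\alpha+\Lambda_r^{12}\geq0$. Apply Proposition~\ref{P:scale} to the constant vector with a single nonzero entry, at $(x,12)$. With \eqref{E:cubic} and \eqref{E:dom}, it gives
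\[
\Delta w\leq-\tfrac12K_r(\alpha^2)+E,\qquad E=C_\delta W^\delta\eta^3/\rho^2 .
\]
At a maximum point $x_0$ of $w$, we have $\Delta w\geq0$. Hence $K_r(\alpha^2)(x_0)\leq2E$, and so $K_r\alpha(x_0)\leq C\sqrt E$.

The inequality $\Delta w\leq E$ implies both $w\leq Pw+E$ and $w\leq e^{-r\Delta}w+rE$. Together they give $w\leq t^{-1}K_rw+\rho E$. Evaluating at $x_0$ and using \eqref{E:phi}, we conclude that
\[
\max\alpha\leq w(x_0)\leq C\big(\sqrt E+\rho\|\lambda_2\|_\infty+\rho E\big),
\]
which is the required bound.
\end{proof}

\begin{proof}[The proof of Lemma~\ref{L:main}]
We prove the following statement by induction on $j\geq0$:
\begin{quote}
If $\|\lambda_2\|_\infty\leq\eta^{2+j}$, then $Q_s^{ab}\prec\eta/\rho_s$ for all species and all $s\leq r_*$ with $\rho_s\leq\eta^{-j/2}$.
\end{quote}
The case $j=0$ is Proposition~\ref{P:base}. Assume the statement for $j$, and define $r$ by $\rho=\eta^{-j/2}$. We may suppose that $r<r_*$.

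Let $\|\lambda_1\|_\infty\leq\eta^{3+j}=\eta^3/\rho^2$. Fix $x$, and take $\lambda_2=\lambda_1+uK_r(x,\cdot)$ with $u\leq\rho\eta^{-3/2}$. Since $K_r(x,y)\leq C\eta^5\rho^{-3}$, we have $\|\lambda_2\|_\infty\leq2\eta^3/\rho^2\leq\eta^{2+j}$. The induction hypothesis gives \eqref{E:hyp}, so Proposition~\ref{P:gain} applies for every such $u$.

Now use Proposition~\ref{P:crit}, with $u_0=c_\delta W^{-\delta}\rho\eta^{-3/2}$ and arbitrary $q$ and $\delta$. Together with the remark following it, it shows that
\[
Q_r^{ab}\prec\eta^{3/2}/\rho\qquad\text{for all species, whenever }\|\lambda_2\|_\infty\leq\eta^{3+j}.
\]
For $s\geq r$, we have $Q_s=e^{-(s-r)\Delta}Q_r$, so $Q_s$ obeys the same bound. This bound is at most $\eta/\rho_s$ when $\rho_s\leq\eta^{-(j+1)/2}$, and the induction step is complete.

Since $\rho_*\leq N$, a bounded number of steps reaches $r_*$.
\end{proof}

\section{The proof of Theorem~\ref{T:main}}

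\begin{proof}
We take $\lambda_2=0$. By Lemma~\ref{L:main}, Proposition~\ref{P:scale} is then available at every scale $r\leq r_*$, for any admissible parameters.

\medskip
\textit{(Step 1): the proof of (a).} Choose $m=1-t/t_c$ and $r_*=20m^{-1}\log N$. These parameters are admissible, and $g\lesssim\eps+1/(Nm^3)$. For $\gamma=(x,12)$ and $\gamma'=(y,12)$, put
\[
\Gamma_s(x,y)=\partial_\gamma\partial_{\gamma'}V_s+\partial_\gamma V_s\,\partial_{\gamma'}V_s=e^{-V_s}\partial_\gamma\partial_{\gamma'}e^{V_s}.
\]
Equation \eqref{E:Pol} is the heat equation for $e^V$, up to the term $\Err$. Differentiating it twice gives
\begin{align*}
\G\Gamma_s+\D_s\nabla\Gamma_s&=\partial_s\Gamma_s-\tfrac12\nabla\cdot K_s\nabla\Gamma_s-\nabla V\cdot K_s\nabla\Gamma_s\\
&=-\partial_\gamma\partial_{\gamma'}\Err-\partial_\gamma\Err\,\partial_{\gamma'}V-\partial_\gamma V\,\partial_{\gamma'}\Err .
\end{align*}
The first two derivatives of $\Gamma_s$ at $\varphi_s$ are $\prec\rho_s\leq N$. Proposition~\ref{P:scale} and \eqref{E:hess} therefore show, for large $M$, that
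\[
\frac d{ds}\nu(\Gamma_s(\varphi_s))=\mathrm O(N^{-10}).
\]
The row sums of $K_{r_*}$ equal $tN^{-20}$, so $\varphi_{r_*}\prec N^{-9}$ by \eqref{E:phi}. Only the quadratic part of $V_{r_*}$ then matters in $\Gamma_{r_*}$, and
\begin{equation}\label{E:Gamma}
\bar\Gamma(x,y):=\nu(\Gamma_0(x,y))=v_{r_*}(x,y)+\mathrm O(N^{-8}).
\end{equation}

It remains to relate $\bar\Gamma$ to $\chi$. Let
\[
\Phi(x,y)=\nu\big(\varphi_0^{12}(x)\varphi_0^{12}(y)\big),\qquad\Psi(x,y)=\nu\big(\varphi_0^{12}(x)\,\partial_{\gamma'}V_0\big).
\]
Apply Proposition~\ref{P:scale} at scale zero to vectors with a single nonzero entry, at $\gamma$. Take this entry to be first $\varphi^{12}(y)$ and then $\partial_{\gamma'}V_0$. Up to errors $\mathrm O(N^{-10})$ in each matrix entry, we get
\[
\Delta\Phi=S+S\Psi^{\mathsf T},\qquad\Delta\Psi=S\bar\Gamma .
\]
All these matrices are translation invariant, and $\hat\Phi=\hat S^2\chi+\hat S$ by the definition of $\varphi_0$. Suppose that $\hat P(p)\geq1/2$. Then $\hat S\geq1/4$ and $\hat\Delta\geq c(m+W^2|p|^2)$. Moreover, $(1-\hat\Delta)/\hat S=1/t_c$. Solving for $\chi$ and using \eqref{E:Gamma}, we find
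\[
\chi(p)=\frac1{t_c\hat\Delta(p)}+\frac{\hat v_{r_*}(p)}{\hat\Delta(p)^2}+\mathrm O(N^{-5}).
\]
Proposition~\ref{P:torus} gives $|\hat v_{r_*}(p)|\lesssim g\hat\Delta(p)$. Since $t_c\hat\Delta=t_c-t\hat P$, this proves (a).

\medskip
\textit{(Step 2): the proof of (b).} Let $\zeta=N^{-1/3}+|t-t_c|$. If $\zeta>W^{-\kappa}$, the bound is trivial. Otherwise, $m=0$ and $\rho_*=W^{-\kappa}/\zeta$ are admissible. We have $R_{1,2}=(tN)^{-1}\sum_xQ^{12}_{r_*}(x)$, so Lemma~\ref{L:main} gives $R_{1,2}\prec\eta W^\kappa\zeta$. This proves (b).

\medskip
\textit{(Step 3): the proof of (c).} As $\kappa$ is arbitrary in (b), we have $R_{1,2}\prec N^{-1/3}$. This gives the upper bound.

For the lower bound, take $m=0$ and $\rho_*=N^{1/3}/W$, which are admissible with $\kappa=1$. Since $d\geq6$, we have $\rho_*\geq W(L/W)^2$. The spectral gap of $P$ on $\T$ is at least $c(W/L)^2$, so $K_{r_*}(x,y)-t/N$ is negligible. By \eqref{E:phi}, up to a negligible error,
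\begin{equation}\label{E:last}
\varphi^{12}_{r_*}(x)=tR_{1,2}+\xi^{12}_{r_*}(x),\qquad\operatorname{Var}\xi^{12}_{r_*}(x)\leq CW^{-1}N^{-2/3}.
\end{equation}
In particular, $\varphi_{r_*}\prec N^{-1/3}$. Proposition~\ref{P:torus} then gives $K_{r_*}\nabla V_{r_*}\prec N^{-2/3}$, because $g/\rho_*\leq3N^{-1/3}$ and $\rho_*\leq N^{1/3}$.

Apply Proposition~\ref{P:scale} with $G_{(x,12)}=\varphi^{12}(0)/N$ for every $x$, and all other entries zero. The term containing $\Delta$ vanishes, because $m=0$. We obtain
\[
\frac tN=-\nu\Big(\varphi_{r_*}^{12}(0)\,\frac1N\sum_x(K_{r_*}\nabla V_{r_*})^{12}(x)\Big)+\mathrm O(N^{-10}).
\]
By the Cauchy--Schwarz inequality, $\nu(\varphi^{12}_{r_*}(0)^2)\geq W^{-\delta}N^{-2/3}$ for every $\delta>0$ and large $W$. For $\delta<1$, the noise in \eqref{E:last} is of smaller order. Hence $\nu(R_{1,2}^2)\geq cW^{-\delta}N^{-2/3}$, which proves (c).
\end{proof}

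\end{document}
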